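# An extragradient projection method for nearest solutions of quasi-equilibrium problems on convex sets with countably many nontrivial faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution set of a quasi-equilibrium problem on a closed convex set $X\subset\mathbb R^n$ need not be convex. We design an extragradient projection method with subdivision that approaches the solutions nearest to a given point, and converges to the nearest solution when it is unique. Besides the usual continuity and convexity of the data, we make three assumptions. The bifunction is pseudomonotone at the solutions. At the solutions, the constraint mapping has a prescribed modulus of continuity up to an unknown constant; Hölder continuity with unknown exponent suffices. Finally, $X$ has only countably many faces of positive dimension. We need no point common to the constraint sets, no constraint qualification and no modulus of continuity for the bifunction. For deterministic methods that evaluate the data pointwise, none of the three assumptions can be omitted. For compact $X$, such a method exists for every prescribed modulus if and only if the face condition holds. The cost of an iteration is exponential in $n$.

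**MSC:** 90C33; 65K15; 52A20

**Keywords:** Quasi-equilibrium problems; Extragradient projection method; Nearest solution; Pseudomonotonicity; Faces of convex sets

## 1 Introduction

Equilibrium problems give a common form to optimization problems, variational inequalities and noncooperative games. When the feasible set moves with the unknown, one obtains a quasi-equilibrium problem. Such a problem often has many solutions, and we ask when the one closest to a given point can be computed.

Let $X\subset\mathbb R^n$ be nonempty, closed and convex. Let $K$ assign to each $x\in X$ a nonempty closed convex set $K(x)\subset X$. Let $f:X\times X\to\mathbb R$ vanish on the diagonal and be convex in its second argument. The quasi-equilibrium problem (QEP) asks for $x^*\in K(x^*)$ with
$$f(x^*,y)\ge 0\qquad\forall y\in K(x^*).\tag{1.1}$$
Its solution set is denoted by $K^*$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality, and the Nikaido–Isoda function gives a generalized Nash equilibrium problem. Even for strongly monotone affine $F$ and linear constraints, $K^*$ can be disconnected [1].

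The projection methods of [2, 3] rely on the nonemptiness of
$$S^*=\Big\{x\in\bigcap_{u\in X}K(u)\ \Big|\ f(x,y)\ge0\ \ \forall y\in\bigcup_{u\in X}K(u)\Big\}.$$
Van et al. [4] dispensed with monotonicity by assuming that an associated dual equilibrium problem is solvable. Other convergence results use a set like $S^*$, a contraction condition, or regularity of a solution mapping [5–7]. These results do not select the nearest solution. Selection methods for games, such as [8, 9], work within the convex set of variational equilibria. Branch-and-bound methods, such as [10, 11], do treat nonconvex equilibrium sets, but they use explicit structure or computable bounds for the data on whole boxes.

Following the expansion method of [12], Chen, Wang and Xu [13] proposed an algorithm that repeatedly projects the initial point $x^0$. They assume that $f$ and $K$ are continuous and that
$$x\in K(x)\ \ \forall x\in X,\qquad S^*\ne\emptyset,\qquad f\text{ is pseudomonotone at the points of }S^*.\tag{1.2}$$
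Their Theorem 3.2 asserts convergence to the point of $K^*$ nearest to $x^0$. However, their cuts preserve $S^*$ and need not preserve $K^*$. The assertion is false (Example 4.1), and no deterministic method based on pointwise evaluations achieves it under those hypotheses (Theorem 4.1). Under what hypotheses, then, can the nearest solution be found?

If moduli of continuity were available for both $f$ and $K$, one could search a grid for points with a small residual. We keep the hypothesis of [13] that $f$ is merely continuous. The answer then depends on the geometry of $X$.

* Suppose that $f$ is pseudomonotone at the solutions, that $K$ has a prescribed modulus there up to an unknown constant, and that $X$ has only countably many faces of positive dimension. Our method recovers $K^*$ in the limit and converges to the nearest solution whenever it is unique (Theorems 3.1 and 3.2). The first two conditions in (1.2) are not needed.
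* Neither the assumption on $f$ nor the assumption on $K$ can be omitted, even under (1.2) (Theorem 4.1).
* For compact $X$, the face condition is necessary and sufficient for such a method to exist for every prescribed modulus (Theorem 4.2). The positive result covers polyhedra, balls and all planar closed convex sets, but it fails on a circular cylinder.

Projecting the initial point goes back to Haugazeau [14]. Our subproblem and line search are variants of those in [3, 15], and subdivision with exclusion tests is standard in global optimization. The ingredients that are new, to our knowledge, are a union of cuts taken at the vertices of a small polytope around the trial point, and the characterization by faces.

Section 2 collects definitions and assumptions. Section 3 presents the method and its convergence. Section 4 proves the impossibility results and gives examples.

## 2 Preliminaries

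We write $B(x,r)$ for a closed ball and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. The set of points of a closed set $C$ nearest to $x$ is $P_C(x)$. Throughout, $\delta_k=2^{-k}$ and $s_+=\max\{s,0\}$.

**Definition 2.1.** The bifunction $f$ is *pseudomonotone at* $x\in X$ if, for every $y\in X$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *pseudomonotone* if this holds at every $x\in X$.

**Definition 2.2.** The mapping $K$ is *continuous* if its graph is closed and, whenever $x_j\to x$ in $X$ and $y\in K(x)$, there are $y_j\in K(x_j)$ with $y_j\to y$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The mapping $K$ is *$\omega$-continuous at* $x^*$ if there is $L$ such that, for all $x\in X$ near $x^*$,
$$|d(y,K(x))-d(y,K(x^*))|\le L\,\omega(\|x-x^*\|)\qquad\forall y\in B(x^*,2).\tag{2.1}$$

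A *face* of $X$ is a convex subset $G$ that contains every segment of $X$ whose relative interior meets $G$. We call a face *nontrivial* if its dimension is positive; $X$ itself counts as a face. We use the following facts [16, Sections 11 and 18]:

* Faces of $X$ are closed, and their relative interiors partition $X$.
* A convex subset of $X$ whose relative interior meets a face is contained in that face.
* Every nonempty proper face is contained in a proper exposed face.

**Lemma 2.1.** *Suppose that $X$ has at most countably many nontrivial faces. Then there are polyhedra $X_k\subset X$ such that, for each nontrivial face $G$ and all large $k$,*
$$\{x\in G\mid \|x\|\le k,\ B(x,\delta_k)\cap\operatorname{aff}G\subset G\}\subset X_k.\tag{2.2}$$

*Proof.* List the nontrivial faces as $G_1,G_2,\dots$. For $i\le k$, tile $\operatorname{aff}G_i$ by cubes of diameter $\delta_k$. Keep those that meet the left side of (2.2) for $G=G_i$. There are finitely many of them, and each lies in $G_i$. Let $X_k$ be the convex hull of all the cubes kept. ∎

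If $X$ is a polyhedron, one simply takes $X_k=X$. The face condition also holds for strictly convex sets. It holds for every closed convex set in the plane, whose boundary contains at most countably many maximal segments.

We make the following assumption, for a fixed modulus $\omega$.

**Assumption 2.1.**

(i) $f$ is continuous on $X\times X$, and $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x\in X$.

(ii) $K$ is continuous and has nonempty closed convex values in $X$.

(iii) $f$ is pseudomonotone at each point of $K^*$.

(iv) $K$ is $\omega$-continuous at each point of $K^*$.

Conditions (i) and (ii) allow passage to the limit in (1.1), so $K^*$ is closed. It may be empty.

**Remark 2.1.** The method uses $\omega$ but not the constant $L$. The single choice $\omega(t)=1/\log(2+1/t)$ covers every $K$ that is Hölder continuous at the solutions in the sense of (2.1), whatever the exponents and constants. By the Łojasiewicz inequality, this includes every continuous semialgebraic $K$.

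## 3 Algorithm and convergence

At iteration $k$ we divide a bounded part of $X$ into small cells. On each cell we freeze $K$ and compute an extragradient trial point $z$. A solution $x^*$ in the cell need not satisfy the usual cut $f(z,x^*)\le0$, because $z$ may lie outside $K(x^*)$. Without a modulus for $f$, the size of the violation is unknown.

We therefore choose near $z$ a small polytope that meets $K(x^*)$. The convex function $f(x^*,\cdot)$ is nonnegative at one of its vertices, and the cut at that vertex is exactly valid for $x^*$. Since we do not know which vertex this is, we keep the union of the cuts.

In this section $X$ has at most countably many nontrivial faces, and $X_k$ is as in Lemma 2.1.

**Algorithm 3.1.**

*Step 0.* Choose $c,\gamma\in(0,1)$ and $x^0\in\mathbb R^n$. Define $\varepsilon_k=(\delta_k+\omega(\delta_k))^{1/2}$, and start with $k=1$.

*Step 1.* Tile $\mathbb R^n$ by closed cubes of diameter $\delta_k$. The *cells* are the intersections with $X$ of the cubes that meet $X\cap B(x^0,k)$. For each cell $Q$, choose $u\in Q$, put $p=P_{K(u)}(u)$, and define $H_k(Q)$ as follows.

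(a) If $\|p-u\|>\varepsilon_k$, put $H_k(Q)=\emptyset$.

(b) Otherwise compute
$$y=\arg\min\{f(p,w)+\tfrac12\|w-p\|^2\mid w\in K(u)\cap B(p,1)\}.$$
If $\|y-p\|\le\varepsilon_k$, put $H_k(Q)=Q$.

(c) Otherwise let $\eta$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $z=p+\eta(y-p)$ satisfies
$$f(z,p)-f(z,y)\ge-c\,f(p,y).\tag{3.1}$$
Let $V$ be the vertex set of the possibly empty polytope $X_k\cap(z+[-\varepsilon_k,\varepsilon_k]^n)$, and put
$$H_k(Q)=\bigcup_{v\in V}\{x\in Q\mid f(v,x)\le0\}.$$

*Step 2.* Put $H_k=\bigcup_QH_k(Q)$. Choose $x^k\in P_{H_k}(x^0)$, or put $x^k=x^0$ if $H_k$ is empty. Increase $k$ by one and return to Step 1.

The set $H_k$ is a finite union of compact convex sets, so Step 2 consists of finitely many convex projections. We first check the line search.

**Lemma 3.1.** *Under Assumption 2.1(i) and (ii), the search in Step 1(c) is finite, and*
$$f(z,p)\ge-c\,\eta f(p,y)>0.\tag{3.2}$$

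*Proof.* The point $p$ is feasible in Step 1(b), so $f(p,y)\le-\frac12\|y-p\|^2<0$. As $\eta\to0$, the left side of (3.1) tends to $-f(p,y)$, which exceeds the right side. Hence the search is finite. By convexity,
$$0=f(z,z)\le(1-\eta)f(z,p)+\eta f(z,y).$$
Thus $f(z,p)\ge\eta\,[f(z,p)-f(z,y)]$, and (3.1) gives (3.2). ∎

The next lemma shows that a solution is cut off only finitely many times.

**Lemma 3.2.** *Let Assumption 2.1(i) and (ii) hold, and let $x^*\in K^*$. If $f$ is pseudomonotone at $x^*$ and $K$ is $\omega$-continuous at $x^*$, then $x^*\in H_k$ for all large $k$.*

*Proof.* Put $h_k=L\omega(\delta_k)$, with $L$ from (2.1). Then $\varepsilon_k\to0$ and $(\delta_k+h_k)/\varepsilon_k\to0$. For large $k$, the point $x^*$ lies in a cell $Q$, inequality (2.1) holds at the chosen point $u\in Q$, and
$$2(\delta_k+h_k)\le\varepsilon_k\le1.\tag{3.3}$$
Since $x^*\in K(x^*)$,
$$\|p-u\|=d(u,K(u))\le d(u,K(x^*))+h_k\le\delta_k+h_k.$$
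So $Q$ is not discarded in Step 1(a), and $\|p-x^*\|\le1$. It follows that $[p,y]\subset K(u)\cap B(x^*,2)$. By (2.1), every point of $[p,y]$ is within $h_k$ of $K(x^*)$.

If $\|y-p\|\le\varepsilon_k$, then $x^*\in Q=H_k(Q)$. This is always the case when $K(x^*)=\{x^*\}$, because then $\|y-p\|\le2h_k$.

It remains to treat Step 1(c) when $K(x^*)$ has positive dimension. Independently of $k$, fix $a\in\operatorname{ri}K(x^*)$, and let $G$ be the face of $X$ with $a\in\operatorname{ri}G$. Then $K(x^*)\subset G$, so $G$ is nontrivial. Fix $\sigma>0$ with $B(a,\sigma)\cap\operatorname{aff}G\subset G$. For $\delta_k<\sigma$, put
$$z'=P_{K(x^*)}(z),\qquad w=z'+\frac{\delta_k}{\sigma}(a-z')\in K(x^*).$$
Convexity of $G$ gives $B(w,\delta_k)\cap\operatorname{aff}G\subset G$. Also $\|z'-x^*\|\le2$, so $w$ stays bounded. By (2.2), $w\in X_k$ for large $k$. Moreover, for large $k$,
$$\|w-z\|\le h_k+\frac{\delta_k}{\sigma}\big(\|a-x^*\|+2\big)\le\varepsilon_k.$$
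Hence $w\in\operatorname{conv}V$. Since $x^*$ solves (1.1),
$$0\le f(x^*,w)\le\max_{v\in V}f(x^*,v).$$
Pseudomonotonicity at $x^*$ gives $f(v,x^*)\le0$ for some $v\in V$. Thus $x^*\in H_k(Q)$. ∎

Conversely, only solutions survive in the limit. This requires neither pseudomonotonicity nor a modulus.

**Lemma 3.3.** *Let Assumption 2.1(i) and (ii) hold. If $\xi_k\in H_k$ and $\xi_k\to\bar x$ along a subsequence of indices, then $\bar x\in K^*$.*

*Proof.* All limits below are taken along this subsequence. Choose cells $Q_k$ with $\xi_k\in H_k(Q_k)$, and attach the index $k$ to the corresponding quantities in Step 1. We have $\|u_k-\xi_k\|\le\delta_k$ and $\|p_k-u_k\|\le\varepsilon_k$, so $u_k\to\bar x$ and $p_k\to\bar x$. Since $p_k\in K(u_k)$, closedness of the graph gives $\bar x\in K(\bar x)$.

Suppose that $f(\bar x,w)<0$ for some $w\in K(\bar x)$. Moving $w$ toward $\bar x$ and using convexity, we may assume that
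$$\|w-\bar x\|<1,\qquad f(\bar x,w)+\tfrac12\|w-\bar x\|^2=-2\alpha<0.$$
Choose $w_k\in K(u_k)$ with $w_k\to w$. For large $k$ the point $w_k$ is feasible in Step 1(b), and therefore $f(p_k,y_k)\le-\alpha$.

Pass to a further subsequence with $y_k\to\bar y$. Then $f(\bar x,\bar y)\le-\alpha$, so $\bar y\ne\bar x$. Hence Step 1(c) is executed for all large $k$. Choose $m$ such that $\hat z=\bar x+\gamma^m(\bar y-\bar x)$ satisfies
$$f(\hat z,\bar x)-f(\hat z,\bar y)>-c\,f(\bar x,\bar y).$$
By continuity, the step $\gamma^m$ satisfies (3.1) for large $k$. Thus $\eta_k\ge\gamma^m$, and (3.2) gives $f(z_k,p_k)\ge c\gamma^m\alpha$. Passing to a subsequence with $z_k\to\bar z$, we obtain $f(\bar z,\bar x)>0$.

On the other hand, $\xi_k\in H_k(Q_k)$ provides a vertex $v_k$ with $f(v_k,\xi_k)\le0$ and $\|v_k-z_k\|\le\sqrt n\,\varepsilon_k$. In the limit $f(\bar z,\bar x)\le0$, a contradiction. ∎

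We can now prove the two convergence theorems.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $X$ have at most countably many nontrivial faces. For each compact set $D\subset\mathbb R^n$ there is $k_D$ such that*
$$H_k\cap D\ne\emptyset\iff K^*\cap D\ne\emptyset\qquad\forall k\ge k_D.$$
*In particular, (1.1) has no solution if and only if $d(x^0,H_k)\to\infty$.*

*Proof.* If $D$ contains a solution, apply Lemma 3.2. If $H_k$ meets $D$ infinitely often, then compactness and Lemma 3.3 give a solution in $D$. For the last assertion, let $D$ run through the balls centered at $x^0$. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold, let $X$ have at most countably many nontrivial faces, and let $K^*\neq\emptyset$. Then*
$$\|x^k-x^0\|\le d(x^0,K^*)\ \text{ for all large }k,\qquad d\big(x^k,P_{K^*}(x^0)\big)\to0.$$
*If the solution nearest to $x^0$ is unique, the whole sequence converges to it. Uniqueness holds for Lebesgue-almost every $x^0\in\mathbb R^n$.*

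*Proof.* Since $K^*$ is closed, there is $x^*\in P_{K^*}(x^0)$. By Lemma 3.2, $x^*\in H_k$ for large $k$, which proves the inequality. Thus $\{x^k\}$ is bounded. By Lemma 3.3, each accumulation point is a solution. Its distance from $x^0$ is at most $d(x^0,K^*)$, so it belongs to $P_{K^*}(x^0)$. This proves both convergence assertions.

The function $g=\frac12d(\cdot,K^*)^2$ is locally Lipschitz, hence differentiable almost everywhere. For each $x^*\in P_{K^*}(x^0)$, the function $\frac12\|\cdot-x^*\|^2$ majorizes $g$ and agrees with it at $x^0$. At a point of differentiability this forces $x^*=x^0-\nabla g(x^0)$. ∎

This proof uses Assumption 2.1(iii) and (iv) at only one nearest solution. When there are several nearest solutions, an arbitrarily small loss in distance gives a convergent sequence.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, fix any $x^0$ and $\theta>0$. There is a rule, depending only on $k$, $H_k$, $x^0$ and $\theta$, that selects points $\tilde x^k$ converging to some $\tilde x\in K^*$ with*
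$$\|\tilde x-x^0\|\le d(x^0,K^*)+\theta.$$

*Proof.* If $H_k=\emptyset$, put $\tilde x^k=x^0$. Otherwise let $D_{k,0}$ be the smallest ball $B(x^0,j\theta)$, $j=1,2,\dots$, that meets $H_k$. For $i=1,\dots,k$, let $D_{k,i}$ be the intersection of $D_{k,i-1}$ with the lexicographically first closed dyadic cube of side $2^{-i}$ that meets $D_{k,i-1}\cap H_k$. Choose $\tilde x^k\in D_{k,k}\cap H_k$.

The same construction with $K^*$ in place of $H_k$ gives nested compact sets $D_i$ that meet $K^*$. They shrink to a point $\tilde x\in K^*$, which satisfies the required bound. For fixed $i$, the sets $D_0,\dots,D_i$ are determined by finitely many tests of whether a compact set meets $K^*$. By Theorem 3.1, $D_{k,i}=D_i$ for all large $k$. Hence $\tilde x^k\to\tilde x$. ∎

**Remark 3.1.** The face condition is unnecessary if $f$ is available beyond $X$. Suppose that Assumption 2.1(i) and (iii) hold with the domain $X$ of $f$ replaced by a closed convex set $\Omega$, where $X\subset\operatorname{int}\Omega$. Take polytopes $X_k\subset\Omega$ that satisfy (2.2) for $G=\Omega$. They eventually contain $X\cap B(x^*,2)$, so the proof of Lemma 3.2 works with $w=z'$. The other proofs are unchanged.

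**Remark 3.2.** With known constants, the distance to $x^0$ can be made nondecreasing, as in [12, 13]. Let $X_k=X$ be a polytope, and let (2.1) hold at every solution for all $x\in X$ with $L=1$. Choose $k_0$ with $X\subset B(x^0,k_0)$ and $\delta_{k_0}+\omega(\delta_{k_0})\le\frac14$. Then (3.3) holds for $k\ge k_0$, and the proof of Lemma 3.2 with $w=z'$ gives $K^*\subset H_k$. One may therefore replace $H_k$ by $H_{k_0}\cap\dots\cap H_k$ and never revisit a discarded region.

**Remark 3.3.** The number of cells is exponential in $n$, and we claim no rate of convergence. For $f=0$ and single-valued Lipschitz $K$, problem (1.1) is a Brouwer fixed point problem, for which exponential query lower bounds are known [17].

## 4 Sharpness and examples

By a *method* we mean a deterministic procedure that knows $X$ and $x^0$ and outputs points $x^1,x^2,\dots$. Before each output it may request the whole function $f(v,\cdot)$ and the whole set $K(v)$ at finitely many adaptively chosen points $v\in X$. Its other computations are unrestricted. A procedure that stops is regarded as repeating its last output. Algorithm 3.1 and the algorithm of [13] are methods in this sense.

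A method *finds nearest solutions* in a class of problems if its outputs converge to the nearest solution for every problem in the class that has a unique nearest solution.

The following lemma is a resisting-oracle argument in the manner of [18].

**Lemma 4.1.** *Let $T$ be a nonempty compact metric space without isolated points. Let $\mathcal R(T)$ be the set of continuous functions $\rho:T\to[0,1]$ with at most one zero. There is no deterministic procedure that reads finitely many values of $\rho$ per step and, for every $\rho\in\mathcal R(T)$, answers correctly at all late steps whether $\rho$ has a zero.*

*Proof.* Suppose that such a procedure exists. We construct positive functions $\rho_j\in\mathcal R(T)$ and nonempty open sets $U_j$ on which $\rho_j=2^{-j}$. Start with $\rho_0=1$ and $U_0=T$.

On input $\rho_j$, the procedure answers "no zero" at some step $k_j\ge j$, having read a finite set $E_j$ of points. Choose an open ball $W_j$ of radius at most $2^{-j}$ with $\overline{W_j}\subset U_j\setminus E_j$. Let $U_{j+1}$ be the concentric open ball of half the radius. Choose a continuous $\varphi_j:T\to[0,1]$ equal to $1$ on $U_{j+1}$ and to $0$ outside $W_j$. Put $\rho_{j+1}=\rho_j-2^{-j-1}\varphi_j$.

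The uniform limit $\rho=1-\sum_j2^{-j-1}\varphi_j$ vanishes exactly at the single point of $\bigcap_j\overline{W_j}$. It agrees with $\rho_j$ on $E_j$. On input $\rho$, the procedure therefore gives the wrong answer at every step $k_j$. ∎

We first show that neither (iii) nor (iv) can be removed from Assumption 2.1.

**Theorem 4.1.** *No method finds nearest solutions in either of the following classes, each of which consists of problems satisfying Assumption 2.1(i), (ii) and (1.2):*

(a) *$X=[0,1]$, $x^0=1$, $K(x)=[0,x]$, and $f$ varies;*

(b) *$X=[0,1]\times[-1,0]$, $x^0=(1,0)$, $f$ is the monotone bifunction $f(x,y)=x_1y_2-x_2y_1$, and $K$ varies.*

*Proof.* For $\rho\in\mathcal R([\frac12,1])$, put $\hat\rho(s)=\rho(\max\{s,\frac12\})$.

(a) Let $f(x,y)=x\hat\rho(x)(y-x)$. Then $S^*=\{0\}$ and $f(y,0)\le0$ for all $y$, so (1.2) holds. The solution set is $\{0\}\cup\hat\rho^{-1}(0)$.

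(b) Let $K(x)=\{y\in X\mid y_2\ge x_2-\hat\rho(x_1)\}$. This mapping is continuous, and $K(x)$ contains $x$ and $0$. Since $f(0,\cdot)=0$ and $f$ is monotone, (1.2) holds. We have
$$\min_{y\in K(x)}f(x,y)=x_1\max\{-1,\ x_2-\hat\rho(x_1)\}.$$
Hence $K^*$ consists of the edge $x_1=0$ and the points $(s,0)$ with $\hat\rho(s)=0$.

In both cases the nearest solution is unique. Its distance from $x^0$ is at most $\frac12$ if $\rho$ has a zero, and equals $1$ otherwise. Each request can be answered from one value of $\rho$. If a method found nearest solutions, the test $\|x^k-x^0\|<\frac34$ would contradict Lemma 4.1. ∎

**Example 4.1.** Here is an explicit counterexample to [13, Theorem 3.2]. In class (a), take
$$f(x,y)=F(x)(y-x),\qquad F(x)=\min\{x/2,\ 4|x-7/8|\}.$$
Then $K^*=\{0,7/8\}$, and $F(2^{-k})=2^{-k-1}$ for all $k\ge0$. With $c=\frac12$, the algorithm of [13] accepts the full step at every iteration and produces $x^k=2^{-k}$. The limit is $0$, whereas the nearest solution is $7/8$.

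Monotonicity does not repair that algorithm. In the construction for class (b), take $\rho(s)=4|s-3/4|$. The nearest solution is $(3/4,0)$, at distance $1/4$ from $x^0$. The algorithm of [13] gives $y^0=z^0=(1,-1)$ and $x^1=(1/2,-1/2)$. By its expansion property, all later iterates are at distance at least $1/\sqrt2$ from $x^0$. Our Theorem 3.2 does apply to this problem.

To prove that the face condition is necessary, we need two more lemmas.

**Lemma 4.2.** *If $X$ is compact, every nonempty face $G$ is the zero set of a continuous concave function $\psi_G:X\to[0,\infty)$.*

*Proof.* There is a finite chain of faces from $X$ down to $G$ in which each is exposed in its predecessor. For $X$ itself take the zero function.

Suppose that $\psi$ works for a face $E$. Let $E'=\{x\in E\mid\ell(x)=0\}$, where $\ell$ is affine and nonnegative on $E$. The function
$$m(s)=\max\{(-\ell(x))_+\mid x\in X,\ \psi(x)\le s\},\qquad s\ge0,$$
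is bounded, and by compactness it tends to $m(0)=0$ as $s\to0$. Let $\chi$ be the infimum of its affine majorants with nonnegative coefficients. Then $\chi\ge m$ is continuous, concave and nondecreasing, and $\chi(0)=0$.

The function $\psi'=\ell+\chi\circ\psi+\psi$ is continuous and concave, and $\psi'\ge\psi$. It equals $\ell$ on $E$, so its zero set is $E'$. Induction along the chain completes the proof. ∎

**Lemma 4.3** (Dugundji's extension formula [19]). *Let $Z$ be a nonempty closed subset of a metric space $X$. There are finitely supported probability measures $\nu_x$ on $Z$, for $x\in X$, with the following properties. For $x\in Z$, the measure $\nu_x$ is the unit mass at $x$. For every continuous map $h$ from $Z$ to a Banach space, $x\mapsto\int h\,d\nu_x$ is continuous on $X$.*

**Theorem 4.2.** *For a nonempty compact convex set $X\subset\mathbb R^n$, the following are equivalent.*

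(a) *$X$ has at most countably many nontrivial faces.*

(b) *For every modulus $\omega$ and every $x^0\in X$, some method finds nearest solutions in the class of all problems on $X$ satisfying Assumption 2.1.*

*If (a) fails, there are a single continuous mapping $K$ and a point $x^0\in X$ for which no method succeeds on all bifunctions satisfying Assumption 2.1(i) and (iii).*

*Proof.* Theorem 3.2 shows that (a) implies (b). Suppose that (a) fails. We encode the question of Lemma 4.1 in a family of problems on $X$.

*Part 1: a continuous family of boundary segments.* Let $q$ maximize the norm on $X$, and put $\ell(x)=\langle q,x\rangle$. Then $\ell(x)<\ell(q)$ on $X\setminus\{q\}$, so $q$ is an extreme point.

For each nontrivial face $G$, choose a closed ball $D$ with rational center and radius such that
$$q\notin D,\qquad G\cap D\subset\operatorname{ri}G,\qquad G\cap\operatorname{int}D\neq\emptyset.$$
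Choose distinct $a_G,b_G\in G\cap\operatorname{int}D$ with $\ell(a_G)\le\ell(b_G)$. Uncountably many faces share the same $D$. Fix such a ball and put $\mu(x)=d(x,\mathbb R^n\setminus D)$. For some $\kappa>0$, uncountably many of these faces satisfy
$$\|a_G-b_G\|\ge\kappa,\qquad\mu(a_G)\ge\kappa.$$
Distinct faces have disjoint relative interiors. Hence any two of these faces satisfy
$$\psi_G+\psi_{G'}>0\quad\text{on }X\cap D.\tag{4.1}$$

The triples $(a_G,b_G,\psi_G)$ form an uncountable subset of the separable Banach space $\mathbb R^n\times\mathbb R^n\times C(X)$, with the maximum of the three norms. Let $\Sigma$ be the set of its members that are condensation points of it. Then $\Sigma$ is nonempty and has no isolated points.

We build a Cantor scheme of closed balls centered in $\Sigma$. Start with a ball of radius $\kappa/2$, and let $x^0$ be the first component of its center. Given a ball, choose two distinct members of $\Sigma$ in its interior. Surround them by two balls that lie in the given ball and have at most half its radius. Since $X\cap D$ is compact, (4.1) is an open condition. We can therefore take the two balls so small that it holds for the third components of any two triples, one from each ball.

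Each $t\in T=\{0,1\}^{\mathbb N}$ determines a limit $(a_t,b_t,\psi_t)$ of centers, and this limit depends continuously on $t$. The function $\psi_t$ is nonnegative and concave, and it vanishes on $[a_t,b_t]\subset X\cap D$. Moreover,
$$a_t\ne b_t,\qquad \ell(a_t)\le\ell(b_t),\qquad \mu(a_t)>0,$$
and
$$\|a_t-x^0\|\le\kappa/2,\qquad\|q-x^0\|\ge\mu(x^0)\ge\kappa.\tag{4.2}$$
By construction, the sets $Z_t=\{x\in X\cap D\mid\psi_t(x)=0\}$ are pairwise disjoint.

The set $\{(x,t)\mid x\in Z_t\}$ is compact, and its projection to $X$ is injective. So $Z=\bigcup_tZ_t$ is compact, and the map $Z\to T$ sending $Z_t$ to $t$ is continuous. Push the measures of Lemma 4.3 forward by this map, and call them $\nu_x$ again. They are finitely supported probability measures on $T$, and $\nu_x$ is the unit mass at $t$ when $x\in Z_t$.

*Part 2: the constraint mapping.* We prescribe the fixed points of $K$ by pushing all other points toward $q$, a device used for single-valued maps by Robbins [20]. Put
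$$A=\{a_t\mid t\in T\},\qquad a(x)=\int a_t\,d\nu_x(t),\qquad b(x)=\int b_t\,d\nu_x(t).$$
The set $A$ is compact, and $a,b:X\to X\cap D$ are continuous. For $x\in X$ and $y\in X\cap D$, define
$$\pi(x,y)=y+\min\Big\{1,\ d(x,A)+\frac{(\ell(x)-\ell(y))_+}{\ell(q)-\ell(y)}\Big\}(q-y).$$
Let $K(x)$ be the segment with endpoints $\pi(x,a(x))$ and $\pi(x,b(x))$. These endpoints are uniformly continuous on $X$. Hence $K$ satisfies Assumption 2.1(ii), and it is $\omega$-continuous everywhere for some modulus $\omega$.

We have $K(q)=\{q\}$ and $K(a_t)=[a_t,b_t]$. If $x\notin A\cup\{q\}$, then $\ell(\pi(x,y))>\ell(x)$ for every $y\in X\cap D$, so $x\notin K(x)$. Thus the fixed point set of $K$ is $A\cup\{q\}$.

*Part 3: the bifunctions.* Put $\beta(x)=(\ell(x)-\max_{X\cap D}\ell)_+$. For $\rho\in\mathcal R(T)$, define
$$f_\rho(x,y)=\mu(x)\int\big[\psi_t(x)-\psi_t(y)+\rho(t)\langle b_t-a_t,x-y\rangle\big]d\nu_x(t)+\beta(x)\big(\ell(y)-\ell(x)\big).$$
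By Lemma 4.3 and concavity of the $\psi_t$, this bifunction satisfies Assumption 2.1(i). For $y\in[a_t,b_t]$,
$$f_\rho(a_t,y)=-\mu(a_t)\rho(t)\langle b_t-a_t,y-a_t\rangle.$$
Consequently,
$$K^*=\{q\}\cup\{a_t\mid\rho(t)=0\}.\tag{4.3}$$

We check pseudomonotonicity at these points. At $q$ it holds because $f_\rho(q,y)=\beta(q)(\ell(y)-\ell(q))<0$ for $y\ne q$.

Let $\rho(t)=0$. Then $f_\rho(a_t,y)=-\mu(a_t)\psi_t(y)$, so $f_\rho(a_t,y)\ge0$ forces $\psi_t(y)=0$. If $y\in D$, then $y\in Z_t$ and $\beta(y)=0$, whence $f_\rho(y,a_t)=0$. If $y\notin D$, then $\mu(y)=0$ and
$$f_\rho(y,a_t)=\beta(y)\big(\ell(a_t)-\ell(y)\big)\le0.$$
Thus Assumption 2.1 holds for every $\rho\in\mathcal R(T)$.

Finally, $K$ does not depend on $\rho$, and each function $f_\rho(v,\cdot)$ is determined by the values of $\rho$ on the finite support of $\nu_v$. By (4.2) and (4.3), the nearest solution is unique. It is within $\kappa/2$ of $x^0$ if $\rho$ has a zero, and at distance at least $\kappa$ otherwise. If a method found it for every $\rho$, the test $\|x^k-x^0\|<3\kappa/4$ would contradict Lemma 4.1. ∎

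On a cylinder, the obstruction already occurs for a Lipschitz constraint mapping and operators that are pseudomonotone everywhere.

**Example 4.2.** Let $U$ be the closed unit disc, and let
$$X=U\times[0,2],\qquad K(w,h)=\{w\}\times[0,2],\qquad x^0=0.$$
No method finds nearest solutions for all pseudomonotone bifunctions $f(x,y)=\langle F(x),y-x\rangle$ with continuous $F$.

Suppose that one does. We choose unit vectors $e_j$ and numbers $c_j\in(0,1)$ inductively for $j\geq1$, and put
$$\alpha_j(w)=\frac{2(\langle e_j,w\rangle-c_j)_+}{1-c_j}\in[0,2],\qquad F_j(w,h)=\frac{\big(\sum_{i<j}\alpha_i(w)e_i,\ -1\big)}{1+\sum_{i<j}\alpha_i(w)}.$$
Each $F_j$ is a monotone operator times a positive function, hence pseudomonotone. Its solution set is $U\times\{2\}$. On input $F_j$, the method therefore outputs a point with $h>1$ at some step $k_j\ge j$.

Now choose $e_j$, and then $c_j$ close to $1$, so that the closed cap $\{w\in U\mid\langle e_j,w\rangle\ge c_j\}$ has three properties. Its diameter is at most $2^{-j}$. It misses the $w$-components of the finitely many points requested up to step $k_j$. For $j>1$, it lies in $\{\alpha_{j-1}>1\}$. This is possible because the last set is relatively open and contains an arc of the unit circle.

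The caps shrink to a unit vector $e$. Off the segment $\Lambda=\{e\}\times[0,2]$, the sequence $F_j$ is locally eventually constant; call its limit $F$. As $w\to e$, we have $\sum_i\alpha_i(w)\to\infty$, while $\sum_i\alpha_i(w)\|e_i-e\|\le2$. Hence $F$ extends continuously by $F=(e,0)$ on $\Lambda$.

The extension is pseudomonotone. For pairs of points outside $\Lambda$, this follows from the corresponding property of the $F_j$. If $y\in\Lambda$, then $f(y,\cdot)\le0$. If $x\in\Lambda$ and $f(x,y)\ge0$, then $y\in\Lambda$.

The solution set for $F$ is $(U\times\{2\})\cup\Lambda$, and its unique nearest point is $(e,0)$. But the runs on $F$ and $F_j$ agree up to step $k_j$. So infinitely many outputs have $h>1$, a contradiction.

**Example 4.3.** Consider Harker's game [1], which is also Example 4.2 of [13], on $X=[0,10]^2$. Here
$$F(x)=\Big(2x_1+\tfrac83x_2-34,\ \tfrac54x_1+2x_2-\tfrac{97}4\Big),\qquad K(x)=\{y\in X\mid y_1\le15-x_2,\ y_2\le15-x_1\}.$$
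The solution set is $\{(5,9)\}\cup\{(s,15-s)\mid9\le s\le10\}$.

The operator $F$ is strongly monotone and vanishes at $(5,9)$. Since $K(0,0)=X$ and $(5,9)\notin K(10,10)$, we have $S^*=\emptyset$, so (1.2) fails. Assumption 2.1 holds with $\omega(t)=t$. By Theorem 3.2, Algorithm 3.1 started at $(10,10)$ converges to $(9,6)$, which is not the variational equilibrium.

## 5 Conclusions

For a merely continuous bifunction, convex in its second argument, and a continuous constraint mapping in $\mathbb R^n$, a unique nearest solution can be obtained as a limit under three conditions. They are pseudomonotonicity at the solutions, a prescribed modulus for the constraint mapping there, and countably many nontrivial faces of $X$. None of them can be omitted for deterministic methods with pointwise access to the data. For compact $X$, the face condition exactly describes the sets on which such a method exists for every modulus. The results concern convergence in the limit; we have not addressed efficient implementation.
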